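\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\BR}{\R^{m\times n}_{\le r}}
\newcommand{\loja}{\L{}ojasiewicz}
\newcommand{\PL}{P\L{}}
\newcommand{\PLf}{\textup{(P\L{}$_f$)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\proj}{proj}

\title{\loja{} inequalities on the desingularization of bounded-rank matrices: a sharp exponent and two obstructions}
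\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cost function on $m\times n$ matrices of rank at most $r$ can be lifted to a smooth manifold called the desingularization. Rebjock and Boumal proved that the lifted cost satisfies the Polyak--\loja{} (\PL{}) inequality under a Morse--Bott condition that requires nearby minimizers to share one rank. They asked whether general \loja{} inequalities lift too. We answer for smooth costs.

Suppose nearby minimizers have ranks between $s$ and $s+k$, and the cost grows quadratically with the distance from a matrix to the minimizers of no larger rank. Then the lifted cost has \loja{} exponent $1-1/(2k+2)$. A convex quadratic shows that this is sharp for every $k\ge1$, provided $n\ge r+k$. The \PL{} inequality on the variety, by itself, guarantees some \loja{} inequality for the lifted cost if and only if $m\ge n$ or $r=1$. For $r\ge2$, exponent $3/4$ on the variety guarantees none, whatever the shape of the matrices.
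\end{abstract}

\section{Introduction}

We study the local behavior of the problem
\begin{equation}\label{eq:P}\tag{P}
\min_{X\in\BR} f(X),\qquad \BR=\{X\in\R^{m\times n}:\rank X\le r\},
\end{equation}
where $f$ is smooth ($\mathrm C^\infty$) and $1\le r<\min(m,n)$. The feasible set is singular at matrices of rank less than $r$. \citet{KO} remove the singularities by recording a subspace of the kernel along with the matrix. With $\mathrm{Gr}(n,n-r)$ the set of orthogonal projectors of rank $n-r$, their \emph{desingularization} is
\[
\M=\{(X,P)\in\R^{m\times n}\times\mathrm{Gr}(n,n-r):XP=0\},\qquad\varphi(X,P)=X.
\]
One then minimizes $g=f\circ\varphi$ on the manifold $\M$.

Local rates of gradient methods on $\M$ are governed by inequalities of the form $(g-\min g)^\theta\le C\|\nabla g\|$. The case $\theta=1/2$ is the Polyak--\loja{} (\PL{}) inequality, which gives linear convergence. Exponents closer to $1$ give slower, polynomial rates. \citet[Thm.~4.2]{RB} obtain \PL{} for $g$ from a Morse--Bott condition on $f$, even at rank-deficient minimizers. This is a real advantage over the factorization $X=LR^\top$.

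Their condition requires all nearby minimizers to have the same rank. As they point out, this generally excludes matrix completion with an overestimated rank. They also ask whether $g$ inherits a \loja{} inequality from a suitable one for $f$ on the variety, and suggest starting from the work of \citet{SU} \citep[\S6]{RB}.

We show how far their theorem extends in both directions. Two quantities control the answer. One is the number $k$ by which the rank of nearby minimizers can increase. The other is the shape of the matrices: an inequality that lifts for a problem can fail to lift for its transpose.

\subsection{Contributions}

Table~\ref{tab} summarizes the results, which Section~\ref{sec:main} states in full.
\begin{itemize}
\item In Section~\ref{sec:hard}, for $n\ge r+k$, we build a least-squares cost that satisfies \PL{} on the variety but whose lift has no exponent below $1-1/(2k+2)$. The regularized factorization has exponent $3/4$ on the same cost (Appendix~\ref{app}). For $k\ge2$, it thus has the better exponent.
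\item In Section~\ref{sec:qg} we prove the matching upper bound for all smooth costs with rank-wise quadratic growth.
\item In Section~\ref{sec:pl} we assume only \PL{} on the variety. For $m\ge n$, a topological argument gives a gradient inequality and growth of order $2k+2$. For any shape, we recover the exponent $1-1/(2k+2)$ if the solution set has dimension less than $\min(m,n)-r$.
\item In Section~\ref{sec:fail}, for $r\ge2$, we give two costs whose lifts satisfy no \loja{} inequality. One satisfies \PL{} and has $m<n$. The other has exponent $3/4$ and exists in every shape.
\item In Section~\ref{sec:other} we give a matrix completion problem with one missing entry on which no proper smooth parameterization beats the exponent $3/4$ of the desingularization.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l}
Assumption on $f$ & Sizes & Guaranteed exponent for $g$\\\hline
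Morse--Bott, $k=0$ (known) & any & $1/2$\\
Rank-wise quadratic growth & any & $1-1/(2k+2)$, sharp if $n\ge r+k$\\
\PL{} on the variety & $m\ge n$ & $1-2^{-k-1}$, sharp if $k=1$\\
\PL{} on the variety & $m<n$, $r\ge2$ & none\\
Exponent $3/4$ on the variety & $r\ge2$ & none, even if $k=0$
\end{tabular}
\caption{Local guarantees for smooth costs. The first line is due to \citet{RB}.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Parameterizations.}
\citet{LKB} characterize when a smooth parameterization preserves local minimizers and stationary points. \loja{} exponents pass through submersions \citep[Thm.~3.2]{LP}, and \citet{JO} give a rule for maps of constant rank. The rank of $\mathrm D\varphi$ drops at rank-deficient matrices, so these rules do not apply to $\varphi$ there. \citet{OLPW} obtain transfer results for a different singular map, the Hadamard parameterization of $\ell_1$-regularized problems.

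\paragraph{Exponents of factorized costs.}
\citet{JO} find the exponent $3/4$ for overparameterized matrix factorization, and for matrix sensing under a restricted isometry property. \citet{ERA} prove the sharp exponent $1-1/(2L)$ for products of $L$ factors. In those results the optimal product is unique, and the degeneracy comes from the factorization alone. Here it comes from the way the solution set crosses the rank strata. Our least-squares example has the exponent of a product of $k+1$ factors, although its lift is a quartic polynomial in suitable charts.

\paragraph{Techniques.}
On manifolds, quadratic growth, \PL{} and the Morse--Bott property are equivalent for $\mathrm C^2$ functions \citep{RBfast}. We use a version with parameters of one implication. Proving \loja{} inequalities by blowing up is classical for analytic functions \citep[see][]{Fee}. The bound on parameter derivatives that drives our induction is in the spirit of the regularity condition of \citet{Ver}. The dimension count that uses $m\ge n$ is related to the description of limiting normal cones by \citet{HLU}.

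\subsection{Conventions}

We fix a local minimizer $\bar X$ of~\eqref{eq:P}, let $s=\rank\bar X$, and normalize $f(\bar X)=0$. The function $f$ only needs to be defined near $\bar X$. We let $\Sol$ be the set of zeros of $f$ in a small neighborhood of $\bar X$ in $\BR$. The \emph{rank spread} $k$ is the least integer such that all points of $\Sol$ close enough to $\bar X$ have rank at most $s+k$. We write
\[
\theta_k=1-\frac1{2k+2}.
\]
Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$. Singular values are in non-increasing order, and $\sigma_0=+\infty$. The row space of $X$ is $\row X$, and $e_i$ is a standard basis vector. Distances on $\M$ are measured in the embedding space. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of the point, and $A\asymp B$ if also $B\lesssim A$.

\section{Geometry near a fiber}\label{sec:geom}

We use the following facts from \citet[\S2--3]{RB}. The map $\varphi$ is proper. Each $(X,P)\in\M$ has a \emph{representation} $(U,\Sigma,V)$: the matrices $U,V$ have $r$ orthonormal columns, $X=U\Sigma V^\top$ is an SVD, and $P=I-VV^\top$. The image of $\mathrm D\varphi(X,P)$ is
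\begin{equation}\label{eq:image}
\{KV^\top+U\Sigma V_p^\top:K\in\R^{m\times r},\ V_p\in\R^{n\times r},\ V^\top V_p=0\}.
\end{equation}
For their metric with parameter $\alpha>0$, and with $G=\nabla f(X)$,
\begin{equation}\label{eq:grad}
\|\nabla g(X,P)\|^2=\|GV\|^2+\|(2\alpha I+\Sigma^2)^{-1/2}\Sigma U^\top GP\|^2.
\end{equation}
Fibers are compact, so the choice of metric affects only constants below.

\subsection{Gradient norms}

Following \citet{SU}, we measure stationarity on the variety by projecting onto the tangent cone $\mathrm T_X\BR$.

\begin{definition}
Let $\theta\in[1/2,1)$. We say $f$ has exponent $\theta$ if
\begin{equation}\label{eq:Lf}\tag{\L{}$_f$}
f(X)^\theta\lesssim\big\|\proj_{\mathrm T_X\BR}(-\nabla f(X))\big\|\quad\text{for all $X\in\BR$ near $\bar X$}.
\end{equation}
The case $\theta=1/2$ is denoted \PLf{}. We say $g$ has exponent $\theta$ if
\begin{equation}\label{eq:Lg}\tag{\L{}$_g$}
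g^\theta\lesssim\|\nabla g\|\quad\text{on a neighborhood of $\varphi^{-1}(\bar X)$}.
\end{equation}
\end{definition}

We need simpler expressions for the right-hand sides. More generally, consider a function $F(x,D)$ of a free vector $x$ and a matrix $D$ of rank at most $\rho$. Given a representation $(U,\Sigma,V)$ of a point $(D,P)$ in the corresponding desingularization, define
\begin{align*}
N_F&=\|\nabla_xF\|+\|\nabla_DF\,V\|+\|D^\top\nabla_DF\|,\\
N_F^\circ&=\|\nabla_xF\|+\|\nabla_DF\,V\|+\|U^\top\nabla_DF\|.
\end{align*}
For $F=f$ there is no variable $x$. For $\rho=0$ only the first term remains.

\begin{lemma}\label{lem:norms}
On bounded subsets of $\M$ we have $\|\nabla g\|\asymp N_f$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] inequality~\eqref{eq:Lf} holds;
\item[(b)] $f^\theta\lesssim N_f^\circ$ at matrices of rank $r$ near $\bar X$;
\item[(c)] $f^\theta\lesssim N_f^\circ$ for every representation of every $(X,P)\in\M$ with $X$ near $\bar X$.
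\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:grad}, the identity $\|\Sigma U^\top GP\|=\|X^\top GP\|$ and the bound $\|X^\top G\|\le\|X^\top GP\|+\|X\|\|GV\|$.

At rank $r$, the right-hand side of~\eqref{eq:Lf} is $(\|GV\|^2+\|U^\top GP\|^2)^{1/2}\le N_f^\circ$, so (a) implies (b). To get (c), apply (b) to $(U,\Sigma+\varepsilon I,V)$ and let $\varepsilon\to0$. Finally, the lines through $X$ with directions $GVV^\top$ and $UU^\top G$ lie in $\BR$. The right-hand side of~\eqref{eq:Lf} is thus at least $N_f^\circ/2$, and (c) implies (a).
\end{proof}

\subsection{Schur coordinates}

Let $X_0$ have rank $j\le r$. After orthogonal changes of bases, it is zero outside its leading $j\times j$ block. Partition nearby matrices accordingly and set
\[
x=\big(X_{11}-(X_0)_{11},\,X_{12},\,X_{21}\big),\qquad D=X_{22}-X_{21}X_{11}^{-1}X_{12}.
\]
These \emph{Schur coordinates} form a chart of $\R^{m\times n}$ centered at $X_0$, and $\rank X=j+\rank D$. The rank bound becomes $\rho=r-j$.

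\begin{lemma}\label{lem:schur}
Let $F(x,D)=f(X)$. Then $N_f\asymp N_F$ at corresponding points near $\varphi^{-1}(X_0)$, and $N_f^\circ\asymp N_F^\circ$ at matrices of rank $r$ near $X_0$. The constants do not depend on $f$. The same holds if $f$ has additional free variables.
\end{lemma}
\begin{proof}
The map $z\mapsto(-X_{11}^{-1}X_{12}z,z)$ is an isomorphism from $\ker D$ to $\ker X$, and its inverse is a coordinate projection. It therefore matches their subspaces of dimension $n-r$, smoothly in both directions. This identifies a neighborhood of $\varphi^{-1}(X_0)$ with an open subset of the product of the $x$-space and the desingularization for $D$. Diffeomorphisms change gradient norms by bounded factors on compact sets, so Lemma~\ref{lem:norms} gives the first claim. At maximal rank, $N^\circ$ is comparable to the norm of the differential restricted to the tangent space of the variety. The ambient chart changes that norm by a bounded factor. For additional variables, take products with the identity.
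\end{proof}

\section{Local guarantees and their limits}\label{sec:main}

We replace the Morse--Bott condition with one that lets the rank of minimizers vary.

\begin{definition}
We say $f$ has \emph{rank-wise quadratic growth} if, for all $X\in\BR$ near $\bar X$,
\begin{equation}\label{eq:QG}\tag{QG$_f$}
\text{there is $X'\in\Sol$ with}\quad\rank X'\le\rank X\quad\text{and}\quad\|X-X'\|^2\lesssim f(X).
\end{equation}
\end{definition}

\begin{theorem}[Sharp exponent]\label{th:sharp}
Let $f$ be smooth, with rank spread $k$ at $\bar X$.
\begin{enumerate}
\item[(a)] If~\eqref{eq:QG} holds, then \PLf{} holds and $g$ has exponent $\theta_k$.
\item[(b)] Let $s\ge0$ and $k\ge1$ satisfy $s+k\le r\le n-k$. There is a convex quadratic $f$ with a minimizer of rank $s$ and rank spread $k$ at which~\eqref{eq:QG} and \PLf{} hold, while $g$ has no exponent less than $\theta_k$.
\end{enumerate}
\end{theorem}

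The Morse--Bott condition of \citet{RB} implies~\eqref{eq:QG} with $k=0$. For smooth costs, part (a) thus contains their \PL{} guarantee. They need only $\mathrm C^2$ regularity and give an explicit constant, which we do not.

The next two theorems answer their question for the inequality~\eqref{eq:Lf}.

\begin{theorem}[Role of the shape]\label{th:shape}
Let $f$ be smooth, satisfy \PLf{} and have rank spread $k$.
\begin{enumerate}
\item[(a)] If $m\ge n$, then $g$ has exponent $1-2^{-k-1}$, and $\dist(\cdot,\varphi^{-1}(\Sol))^{2k+2}\lesssim g$ near $\varphi^{-1}(\bar X)$. For the sizes in Theorem~\ref{th:sharp}(b), the power $2k+2$ cannot be lowered.
\item[(b)] If $r=1$, or if $\Sol$ has Hausdorff dimension less than $\min(m,n)-r$, then~\eqref{eq:QG} holds and $g$ has exponent $\theta_k$.
\end{enumerate}
In contrast, if $m<n$ and $r\ge2$, there is a smooth $f$ satisfying \PLf{} for which $g$ has no exponent $\theta<1$.
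\end{theorem}

\citet[Table~1]{RB} note that transposing a wide problem can save computation. Theorem~\ref{th:shape} gives a second reason to do so.

\begin{theorem}[Failure beyond \PL{}]\label{th:fail}
For all $2\le r<\min(m,n)$, there is a smooth $f$ with exponent $3/4$ such that $\Sol$ is a manifold of matrices of constant rank and $g$ has no exponent $\theta<1$.
\end{theorem}

\subsection{A hard least-squares problem}\label{sec:hard}

Let $s+k\le r\le n-k$ with $k\ge1$, and let $\bar X=\sum_{i\le s}e_ie_i^\top$. For $i=1,\dots,k$, set $u_i=e_{s+i}$ in $\R^m$, and $v_i=e_{s+i}$ and $w_i=e_{r+i}$ in $\R^n$. For $a\in\R^k$, with the convention $a_{k+1}=0$, define
\begin{equation}\label{eq:hard}
A(a)=\bar X+\sum_{i=1}^ku_i(a_iv_i+a_{i+1}w_i)^\top,\qquad f(X)=\frac12\min_{a\in\R^k}\|X-A(a)\|^2.
\end{equation}
The minimizers form an affine space of dimension $k$ inside $\BR$, and the rank spread is $k$.

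The rows are coupled on purpose. Tilting row $i$ by an angle $\tau$ is free if $a_{i+1}\approx\tau a_i$. Only the last tilt is penalized, and by then the row has length about $\tau^k$. Accordingly, let
\[
X_\tau=\bar X+\sum_{i=1}^k\tau^iu_i(v_i+\tau w_i)^\top.
\]
Let $\ker P_\tau$ be spanned by $e_1,\dots,e_r$, with each $v_i$ replaced by $v_i+\tau w_i$. Then $p_\tau=(X_\tau,P_\tau)$ lies in $\M$ and converges to a point of $\varphi^{-1}(\bar X)$ as $\tau\to0$.

\begin{lemma}\label{lem:hard}
The cost~\eqref{eq:hard} satisfies~\eqref{eq:QG}. For small $\tau>0$ we have $g(p_\tau)=\frac12\tau^{2k+2}$, and $g(X,P)\gtrsim\tau^{2k+2}$ whenever $\|X-X_\tau\|\le\tau/4$ and $\|P-P_\tau\|\le\tau/4$.
\end{lemma}
\begin{proof}
Given $X$ near $\bar X$, let $A(a)$ attain the minimum in~\eqref{eq:hard} and set $d=\|X-A(a)\|$. The rows of $A(a)$ are orthogonal, so its nonzero singular values are the lengths of its nonzero rows. At most $\rank X$ of them exceed $d$. For each $i$ such that $a_i^2+a_{i+1}^2\le d^2$, replace $a_i$ and $a_{i+1}$ by zero. The resulting $a'$ satisfies $\rank A(a')\le\rank X$ and $\|X-A(a')\|\lesssim d$. This proves~\eqref{eq:QG}.

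Next, $X_\tau-A(\tau,\dots,\tau^k)=\tau^{k+1}u_kw_k^\top$ is orthogonal to the affine space. This gives the value of $g(p_\tau)$.

Now let $(X,P)$ be as in the statement. Since $\|P_\tau v_i\|=\tau/\sqrt{1+\tau^2}$, we have $\|Pv_i\|\ge\tau/2$. The equality $XP=0$ gives $\|u_i^\top A(a)P\|\le d$, and hence
\[
\frac\tau2|a_i|\le|a_{i+1}|+d,\qquad i=1,\dots,k.
\]
Starting from $a_{k+1}=0$, we find $|a_1|\lesssim d\tau^{-k}$. But $a_1=u_1^\top Xv_1\ge3\tau/4$, so $d\gtrsim\tau^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(b)]
Lemma~\ref{lem:hard} gives~\eqref{eq:QG}, and \PLf{} then follows from part (a), proved below. If $g$ has exponent $\theta$, then $\dist(\cdot,\varphi^{-1}(\Sol))\lesssim g^{1-\theta}$ near the fiber. This implication is standard: see \citet[Fact~2.5]{JO}, applied in a chart. At $p_\tau$, Lemma~\ref{lem:hard} turns it into $\tau\lesssim\tau^{(2k+2)(1-\theta)}$. Thus $\theta\ge\theta_k$.
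\end{proof}

The same example gives a lower bound for algorithms.

\begin{corollary}\label{cor:rate}
Consider the cost~\eqref{eq:hard} and fix $\omega>0$. For each large $T$ there is a point $q_0\in\M$ such that every sequence starting from $q_0$ with $g(q_t)-g(q_{t+1})\ge\omega\|q_t-q_{t+1}\|^2$ for all $t$ satisfies $g(q_T)\gtrsim T^{-1-1/k}$. These starting points approach $\varphi^{-1}(\bar X)$ as $T\to\infty$.
\end{corollary}
\begin{proof}
Take $q_0=p_\tau$ with $\tau^{2k}=\omega/(8T)$. By Cauchy--Schwarz, $\|q_T-q_0\|^2\le Tg(q_0)/\omega=\tau^2/16$. Lemma~\ref{lem:hard} applies to $q_T$.
\end{proof}

This covers gradient descent with a small constant step. Conversely, suppose $g(q_t)-g(q_{t+1})\gtrsim\|\nabla g(q_t)\|^2$ and the iterates stay where~\eqref{eq:Lg} holds with exponent $\theta_k$. The usual recursion gives $g(q_T)=O(T^{-1/(2\theta_k-1)})=O(T^{-1-1/k})$ \citep{FGP}. So this is the exact local rate in the worst case over starting points.

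\subsection{Transitivity under quadratic growth}\label{sec:qg}

We prove Theorem~\ref{th:sharp}(a) by induction on $k$. Zooming in on the minimizers of lowest rank produces a family of problems with smaller rank spread, indexed by the zoom factor. For this reason we treat families from the outset.

\begin{definition}\label{def:adm}
Let $F(a,x,D)$ be smooth near the origin with $F(0)=0$. Here $a$ is a vector of parameters, $x$ is a free vector and $D$ is a matrix with rank bound $\rho$. We call $F$ \emph{$k$-admissible} if the following hold at all points near the origin with $\rank D\le\rho$:
\begin{enumerate}
\item[(i)] $F\ge0$;
\item[(ii)] there is $(x',D')$ with $F(a,x',D')=0$, $\rank D'\le\rank D$ and $\|(x,D)-(x',D')\|^2\lesssim F$;
\item[(iii)] if $F=0$ then $\rank D\le k$.
\end{enumerate}
\end{definition}

The quantities $N_F$ and $N_F^\circ$ do not include derivatives in $a$. The first inequality below controls those derivatives anyway, and this is what allows the induction to proceed.

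\begin{proposition}\label{prop:family}
If $F$ is $k$-admissible, then near the origin
\begin{equation}\label{eq:three}
\|\nabla_aF\|\lesssim N_F,\qquad F^{\theta_k}\lesssim N_F,\qquad F^{1/2}\lesssim N_F^\circ,
\end{equation}
where the last inequality is asserted when $\rank D=\rho$.
\end{proposition}
\begin{proof}
We assume the claim for $k-1$ and all sizes. Nothing is assumed if $k=0$. If $\rho=0$, we replace $F$ by $F(a,x,0)$.

\emph{Step 1: the zeros with $D=0$.} Let $F_0(a,x)=F(a,x,0)$. Split $x=(y,z)$ along the kernel and the range of $\nabla_x^2F_0(0)\succeq0$. By the implicit function theorem, $\nabla_zF_0$ vanishes locally exactly on a smooth graph $z=z_*(a,y)$, and $\partial_yz_*(0)=0$. Use $z-z_*(a,y)$ as the new coordinate $z$. This changes $\|\nabla_xF\|$ by a bounded factor and $\nabla_aF$ by $O(\|\nabla_xF\|)$. It affects neither the hypotheses nor~\eqref{eq:three}.

Now $F_0(a,y,z)\ge\phi(a,y)+c\|z\|^2$ for some $c>0$, where $\phi(a,y)=F_0(a,y,0)\ge0$ and $\nabla_y^2\phi(0)=0$. By (ii), for each $(a,y)$ there is $y'$ with $\phi(a,y')=0$ and $\|y-y'\|^2\lesssim\phi(a,y)$. A Taylor expansion at the minimizer $y'$ gives
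\[
\phi(a,y)\le o(1)\|y-y'\|^2\le o(1)\,\phi(a,y)\qquad\text{as }(a,y)\to0.
\]
Hence $\phi=0$ near the origin. By (i), the gradient of $F$ also vanishes at each $(a,y,0,0)$. For the variable $D$ with $\rho\ge1$, this is because lines of rank-one matrices are feasible and span the matrix space.

\emph{Step 2: zooming in.} By Step 1 and Taylor's formula with integral remainder,
\[
\tilde F(a,y,t;\eta,\zeta,\Delta)=t^{-2}F(a,\,y+t\eta,\,t\zeta,\,t\Delta)
\]
extends smoothly to $t=0$. We regard $(a,y,t)$ as small parameters, while $(\eta,\zeta,\Delta)$ ranges over a large ball. For $t\ne0$, properties (i)--(iii) pass to $\tilde F$ by scaling, with the same constant. They persist at $t=0$. This is clear for (i), and for (ii) we extract a convergent subsequence. For (iii), property (ii) shows that each zero at $t=0$ is a limit of zeros with $t\ne0$.

Inequalities~\eqref{eq:three} are trivial where $(z,D)=0$. Elsewhere, write $(z,D)=t(\zeta,\Delta)$ with $t>0$ and $\|(\zeta,\Delta)\|=1$, and take $\eta=0$. For $t\le1$ the chain rule gives
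\begin{equation}\label{eq:scale}
F=t^2\tilde F,\qquad\nabla_aF=t^2\nabla_a\tilde F,\qquad t^2N_{\tilde F}\le N_F,\qquad tN^\circ_{\tilde F}=N^\circ_F.
\end{equation}
Differentiating $t^2\tilde F$ in $t$ and using $\Delta=\Delta VV^\top$, we also get
\begin{equation}\label{eq:euler}
2t\tilde F+t^2\partial_t\tilde F=\ip{\nabla_zF}{\zeta}+\ip{\nabla_DF}{\Delta}\le\min(N_F,N_F^\circ).
\end{equation}
The unit vectors $(\zeta,\Delta)$ with $\rank\Delta\le\rho$ form a compact set. It thus suffices to prove~\eqref{eq:three} for small $(a,y,t)$ and for $(\zeta,\Delta)$ near one such vector $(\zeta_0,\Delta_0)$. Let $b=\tilde F(0,0,0;0,\zeta_0,\Delta_0)$.

\emph{Step 3: the case $b>0$.} Then~\eqref{eq:euler} gives $t\lesssim\min(N_F,N_F^\circ)$. Since $F\lesssim t^2$ and $\|\nabla_aF\|\lesssim t^2$, all three inequalities follow.

\emph{Step 4: the case $b=0$.} By Step 1, $\tilde F\ge c\|\zeta\|^2$ when $\Delta=0$. So $\Delta_0\ne0$, and (iii) gives $1\le\rank\Delta_0\le k$. In particular, this case does not occur for $k=0$. Center $\zeta$ at $\zeta_0$ and take Schur coordinates at $\Delta_0$. In these coordinates $\tilde F$ is $(k-1)$-admissible. The induction hypothesis and Lemma~\ref{lem:schur} give
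\[
\|\nabla_a\tilde F\|+|\partial_t\tilde F|\lesssim N_{\tilde F},\qquad\tilde F^{1-1/(2k)}\lesssim N_{\tilde F},\qquad\tilde F^{1/2}\lesssim N^\circ_{\tilde F},
\]
the last one at maximal rank. By~\eqref{eq:scale}, this yields the first and third inequalities in~\eqref{eq:three}. It also yields $t^2|\partial_t\tilde F|\lesssim N_F$, so~\eqref{eq:euler} implies
\[
F/t\lesssim N_F.
\]
On the other hand, raising the middle inequality to the power $k$ gives
\[
tF^{k-1/2}\lesssim N_F^k.
\]
The product of these two bounds is $F^{k+1/2}\lesssim N_F^{k+1}$, that is, $F^{\theta_k}\lesssim N_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}(a)]
In Schur coordinates at $\bar X$, the cost is $k$-admissible with no parameters. Combine Proposition~\ref{prop:family} with Lemmas~\ref{lem:norms} and~\ref{lem:schur}.
\end{proof}

\subsection{Transitivity under \PL{}}\label{sec:pl}

Condition \PLf{} does not directly provide minimizers of small rank. When $m\ge n$, it provides a substitute: near a rank-deficient matrix, there is a minimizer compatible with every choice of the unused row directions.

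We repeatedly use the following observation. Let $\rank X=j$ and $\|X-X'\|<\sigma_j(X)$. If a subspace $\mathcal V$ contains $\row X'$, then
\begin{equation}\label{eq:transverse}
\dim(\mathcal V\cap\ker X)=\dim\mathcal V-j.
\end{equation}
Indeed, if $\Pi$ projects onto $\mathcal V^\perp$, then $X(I-\Pi)=X-(X-X')\Pi$ still has rank $j$.

\begin{lemma}\label{lem:degree}
Suppose $m\ge n$ and \PLf{} holds. There is $\kappa$ such that, for all $X\in\BR$ near $\bar X$ and with $j=\rank X$:
\begin{enumerate}
\item[(a)] $\dist(X,\Sol)\le\kappa\sqrt{f(X)}$;
\item[(b)] if $\kappa\sqrt{f(X)}<\sigma_j(X)$, then for every subspace $W\subseteq\ker X$ of dimension $r-j$ there is $(X',P')\in\varphi^{-1}(\Sol)$ with $\|X-X'\|\le\kappa\sqrt{f(X)}$ and $W\subseteq\ker P'$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first build a descent flow on $\M$. Take $(Y,P)$ near the fiber with $f(Y)>0$, and let $i=\rank Y$ and $G=\nabla f(Y)$. In a representation, the last $r-i$ columns of $U$ can be any orthonormal vectors orthogonal to the first $i$ columns $U_i$. Since $\rank(GP)\le n-r$ and
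\[
m-i-(n-r)\ge r-i,
\]
we can choose them orthogonal to the range of $GP$. This is the only use of $m\ge n$. Lemma~\ref{lem:norms}(c) then gives $\sqrt{f(Y)}\lesssim\|Z\|$ for $Z=GVV^\top+U_iU_i^\top GP$. This matrix belongs to~\eqref{eq:image} and satisfies $\ip GZ=\|Z\|^2$. So, for a uniform $\kappa$, there is a tangent vector $\xi$ at $(Y,P)$ with
\[
\|\mathrm D\varphi[\xi]\|<\kappa\qquad\text{and}\qquad\mathrm D\sqrt g\,[\xi]<-1.
\]
These conditions are open, and convex in $\xi$. A partition of unity gives a smooth vector field that satisfies them wherever $g>0$ near the fiber. Given $\varepsilon>0$, multiply it by a smooth function of $g$ with values in $[0,1]$, equal to $0$ for $g\le\varepsilon/2$ and to $1$ for $g\ge\varepsilon$.

Run the flow from any point of $\varphi^{-1}(X)$ up to time $T=\sqrt{f(X)}$, and call the trajectory $(X_t,P_t)$. We have $\|X_t-X\|\le\kappa T$, so the flow exists by properness of $\varphi$. Also $g(X_T,P_T)\le\varepsilon$, as otherwise $\sqrt g$ would decrease by at least $T$. Letting $\varepsilon\to0$ proves (a).

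For (b), let $\mathcal G$ be the Grassmannian of $(r-j)$-dimensional subspaces of $\ker X$. For $W_0\in\mathcal G$, start the flow at $(X,P_0)$ with $\ker P_0=\row X\oplus W_0$. By~\eqref{eq:transverse},
\[
H_t(W_0)=\ker P_t\cap\ker X
\]
has constant dimension $r-j$. It therefore defines a continuous homotopy $H_t\colon\mathcal G\to\mathcal G$ with $H_0$ the identity. A self-map of a closed connected manifold that is homotopic to the identity has degree $1$ modulo $2$, so it is surjective \citep[\S4]{Mil}. Thus $H_T(W_0)=W$ for some $W_0$. Let $\varepsilon\to0$ and take a limit point of the corresponding pairs $(X_T,P_T)$.
\end{proof}

For $X\in\BR$ near $\bar X$ with $\delta=\sqrt{f(X)}>0$, define the scales
\begin{equation}\label{eq:tau}
\tau_s=1,\qquad\tau_j=\sigma_j(X)+\delta\quad(s<j\le r+1),\qquad\ell_j=\tau_{j+1}/\tau_j.
\end{equation}
They satisfy $\delta\le\tau_{j+1}\le\ell_j\le1$. For $s\le j\le r$, let $X_{[j]}$ be the SVD of $X$ truncated to $j$ terms. Both $X_{[j]}$ and $2X-X_{[j]}$ are feasible and close to $\bar X$. A Taylor expansion at $X$ gives
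\begin{equation}\label{eq:trunc}
f(X_{[j]})\le f(X_{[j]})+f(2X-X_{[j]})=2f(X)+O(\sigma_{j+1}(X)^2)\lesssim\tau_{j+1}^2.
\end{equation}

\begin{lemma}\label{lem:levels}
Suppose $m\ge n$ and \PLf{} holds. Let $(X,P)$ be near the fiber with $\delta>0$, and let $s\le j\le r$. There is $(X',P')\in\varphi^{-1}(\Sol)$ with $\|X-X'\|\lesssim\tau_{j+1}$ and $\|P-P'\|\lesssim\ell_j$. Moreover,
\begin{equation}\label{eq:level}
\delta^2\lesssim\ell_jN_f+(\tau_{j+1}\ell_j)^2.
\end{equation}
\end{lemma}
\begin{proof}
Fix a small constant $c>0$. If $\ell_j\ge c$, the first claim follows from Lemma~\ref{lem:degree}(a) with any $P'$ over $X'$, and~\eqref{eq:level} is trivial. So assume $\ell_j<c$. Then $\sigma_j(X)\gtrsim\tau_j$. By~\eqref{eq:trunc}, Lemma~\ref{lem:degree}(b) applies to $X_{[j]}$ if $c$ is small enough.

Let $(U,\Sigma,V)$ represent $(X,P)$, use it to define $X_{[j]}$, and let $W$ be spanned by the last $r-j$ columns of $V$. We obtain $(X',P')$ with $\|X_{[j]}-X'\|\lesssim\tau_{j+1}$ and $P'W=0$. If $j=0$, then $P'=P$. Otherwise, the first $j$ columns $V_j$ of $V$ satisfy
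\[
\sigma_j(X)\|P'V_j\|\le\|X_{[j]}P'\|\le\|X_{[j]}-X'\|.
\]
Since $\|P-P'\|^2=2\|P'V\|^2$, the first claim follows.

For small $c$, the space $\ker P'$ has a basis $V'$ with $V^\top V'=I$ and $\|V-V'\|\lesssim\ell_j$. Then $X=YV^\top$ and $X'=Y'V'^\top$, where $Y=XV$ and $Y'=X'V$. Set $\dot Y=Y-Y'$ and $\dot V=V-V'$, and consider the feasible curve
\[
\gamma(t)=(Y'+t\dot Y)(V'+t\dot V)^\top=X'+t(X-X')+(t^2-t)\dot Y\dot V^\top,\qquad|t|\le2.
\]
We have $\|\gamma'\|\lesssim\tau_{j+1}$, $\|\gamma''\|\lesssim\tau_{j+1}\ell_j$ and $\gamma'''=0$. Hence $h=f\circ\gamma$ satisfies $|h^{(4)}|\lesssim\beta$, with $\beta=(\tau_{j+1}\ell_j)^2$. Also $h\ge0$ and $h(0)=0$, so its cubic Taylor polynomial at $0$ has the form $c_2t^2+c_3t^3$. It follows that
\[
h'(1)-h(1)=c_2+2c_3+O(\beta)=\tfrac14h(2)+O(\beta)\ge-O(\beta).
\]
Finally, $h(1)=\delta^2$ and $h'(1)=\ip{\nabla f(X)}{\dot YV^\top+Y\dot V^\top}\lesssim\ell_jN_f$. This proves~\eqref{eq:level}.
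\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:shape}(a)]
We may assume $\delta>0$. Lemma~\ref{lem:degree}(a) and the definition of $k$ give $\tau_{s+k+1}\lesssim\delta$. The product $\ell_s\cdots\ell_{s+k}$ equals $\tau_{s+k+1}$, so one of its factors is $O(\delta^{1/(k+1)})$. Lemma~\ref{lem:levels} at that index gives $\dist((X,P),\varphi^{-1}(\Sol))\lesssim g^{1/(2k+2)}$. Lemma~\ref{lem:hard} shows that this power is sharp.

For the gradient inequality, set $b_j=\tau_j/\delta\ge1$ and $\Lambda=1+N_f/\delta^2$. Dividing~\eqref{eq:level} by $\delta^2$ gives $1\lesssim\Lambda b_{j+1}/b_j+(b_{j+1}^2/b_j)^2$, and hence
\[
b_j\lesssim\Lambda b_{j+1}+b_{j+1}^2.
\]
Starting from $b_{s+k+1}\lesssim1$, we get $b_{s+k-i}\lesssim\Lambda^{2^i}$ for $i=0,\dots,k$. Since $b_s=1/\delta$, this yields $N_f\gtrsim\delta^{2-2^{-k}}$ for small $\delta$. Lemma~\ref{lem:norms} concludes the proof.
\end{proof}

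\begin{proof}[Proof of Theorem~\ref{th:shape}(b)]
By Theorem~\ref{th:sharp}(a), it suffices to prove~\eqref{eq:QG}. This condition and the hypotheses are invariant under transposition, so we may assume $m\ge n$. At matrices of rank $r$, it is Lemma~\ref{lem:degree}(a). This settles the case $r=1$, since the zero matrix is relevant only if it equals $\bar X$.

Now assume $\dim\Sol<n-r$. We argue by induction on $j=\rank X$, for $s\le j<r$. Suppose first that $\kappa\sqrt{f(X)}\ge\sigma_j(X)$, which near $\bar X$ forces $j>s$. Then $\|X-X_{[j-1]}\|^2\lesssim f(X)$, and $f(X_{[j-1]})\lesssim f(X)$ by~\eqref{eq:trunc}. We apply the induction hypothesis to $X_{[j-1]}$.

Otherwise, Lemma~\ref{lem:degree}(b) gives a pair $(X',P')$ for each $W\in\mathcal G$. It suffices to find one with $\rank X'\le j$. Suppose $\rank X'=j+i$ with $i\ge1$. By~\eqref{eq:transverse}, the space $E=\row X'\cap\ker X$ has dimension $i$ and lies in $\ker P'\cap\ker X=W$. It depends smoothly on $X'$ among matrices of rank $j+i$ at distance less than $\sigma_j(X)$ from $X$. So the possible spaces $E$ form a set of Hausdorff dimension less than $n-r$.

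The flags $E\subseteq W$ form a smooth bundle over the spaces $E$, with fibers of dimension $(r-j-i)(n-r)$. The spaces $W$ that arise with some $i\ge1$ thus form a set of dimension less than $(r-j)(n-r)=\dim\mathcal G$. Any other $W$ gives $\rank X'\le j$.
\end{proof}

\subsection{Two failures of transitivity}\label{sec:fail}

Let $r\ge2$ and $\bar X=\sum_{i<r}e_ie_i^\top$. We define the costs in Schur coordinates $(x,D)$ at $\bar X$, and check the inequalities through Lemmas~\ref{lem:norms} and~\ref{lem:schur}. The matrix $D$ has size $(m-r+1)\times(n-r+1)$ and rank at most one. We write $D=\sigma uv^\top$ for a representation. Since $r\ge2$, the vector $x$ has a first entry $x_1$. Define the smooth function
\[
\varepsilon(x)=\exp(-1/x_1^2),
\]
extended by zero at $x_1=0$. It satisfies $\|\nabla\varepsilon\|=2\varepsilon/|x_1|^3$.

\begin{proof}[Proof of the last claim of Theorem~\ref{th:shape}]
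Since $m<n$, we can form $J=[\,I\ \ 0\,]$ of the same size as $D$, with a zero last column. Let
\[
F(x,D)=\big(\ip JD-\varepsilon(x)\big)^2.
\]
Every unit vector $u$ has $\|u^\top J\|=1$, so $N_F^\circ\ge2\sqrt F$ and \PLf{} holds. Now take $D=0$ and let $v$ be the last basis vector, so that $Jv=0$. At these points of the desingularization, $F=\varepsilon^2$ and $N_F=4F/|x_1|^3$. For every $\theta<1$, the ratio $F^\theta/N_F$ is unbounded as $x_1\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fail}]
Let $E=e_1e_1^\top$ and consider the positive definite form $q(Z)=\|Z\|^2+Z_{11}Z_{12}$, where $Z_{11},Z_{12}$ are scalar entries. Define
\[
\Phi(\varepsilon,D)=\|D\|^2\int_0^1t\,q(tD-\varepsilon E)\,\mathrm dt,\qquad F(x,D)=\Phi(\varepsilon(x),D).
\]
The function $\Phi$ is a homogeneous quartic polynomial in $(\varepsilon,D)$, positive unless $D=0$. So $\Sol$ is locally the manifold of matrices of rank $r-1$. A change of variable gives $\Phi(\varepsilon,\lambda D)=\|D\|^2\int_0^\lambda t\,q(tD-\varepsilon E)\,\mathrm dt$, and hence
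\begin{equation}\label{eq:radial}
\ip{\nabla_D\Phi}{D}=\|D\|^2q(D-\varepsilon E).
\end{equation}
Using $q(E)=1$ and $\nabla q(E)=2E+e_1e_2^\top$, we also compute
\begin{equation}\label{eq:special}
\Phi(\varepsilon,\varepsilon E)=\frac{\varepsilon^4}{12},\qquad\nabla_D\Phi(\varepsilon,\varepsilon E)=\varepsilon^3\Big(\frac E6-\frac{\nabla q(E)}{12}\Big)=-\frac{\varepsilon^3}{12}e_1e_2^\top.
\end{equation}

We claim that $\nu=\|\nabla_D\Phi\,v\|+\|u^\top\nabla_D\Phi\|$ satisfies $\Phi^{3/4}\lesssim\nu$ whenever $\sigma>0$. Both sides are homogeneous of degree three, so we may assume $\varepsilon^2+\sigma^2=1$. By~\eqref{eq:radial}, $\nu\ge\sigma q(D-\varepsilon E)$. For $\sigma\le1/2$ this gives $\nu\gtrsim\sigma\gtrsim\Phi^{3/4}$. On the compact set where $\sigma\ge1/2$, the continuous function $\nu$ is positive. This follows from the same bound if $D\ne\varepsilon E$, and from~\eqref{eq:special} if $D=\varepsilon E$. The claim holds, and $f$ has exponent $3/4$ because $\nu\le N_F^\circ$.

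Now take $D=\varepsilon(x)E$ with $x_1\ne0$. By~\eqref{eq:special}, we have $F=\varepsilon^4/12$, $\nabla_DF\,v=0$ and $\|D^\top\nabla_DF\|=F$. Moreover, $\|\nabla_xF\|\lesssim\varepsilon^3\|\nabla\varepsilon\|$. Thus $N_F\lesssim F/|x_1|^3$, which again excludes every exponent $\theta<1$.
\end{proof}

If $f$ is analytic, then so is $g$, and it has some exponent. But no uniform exponent exists in either setting. With $\varepsilon(x)=x_1^d$, both costs are rational and keep their exponents on the variety. The same computations show that $g$ has no exponent below $1-1/(2d)$.

\subsection{Other parameterizations}\label{sec:other}

Take $k=1$ and $s=r-1$ in~\eqref{eq:hard}. The cost is then
\begin{equation}\label{eq:one}
f(X)=\frac12\sum_{(i,j)\ne(r,r)}(X_{ij}-\bar X_{ij})^2,
\end{equation}
which is matrix completion with one missing entry. By Theorem~\ref{th:sharp}, its best exponent on the desingularization is $3/4$. Even a parameterization designed for this cost cannot do better, under a compactness assumption met by all proper parameterizations and by $(L,R)\mapsto LR^\top$.

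\begin{proposition}\label{prop:other}
Let $\psi\colon\mathcal N\to\R^{m\times n}$ be a smooth map on a manifold without boundary, with image $\BR$. Suppose the image of some compact set contains a neighborhood of $\bar X$ in $\BR$. For the cost~\eqref{eq:one}, there is a point of $\psi^{-1}(\bar X)$ around which $f\circ\psi$ has no exponent less than $3/4$.
\end{proposition}
\begin{proof}
The matrices $Z_\tau=\bar X+\tau(e_r+\tau e_{r+1})(e_r+\tau e_{r+1})^\top$ have rank $r$ and satisfy $f(Z_\tau)\lesssim\tau^4$. Along a sequence $\tau\to0$, they have preimages that converge to a point of $\psi^{-1}(\bar X)$. Suppose $f\circ\psi$ has exponent $\theta<3/4$ around that point.

The Morse lemma with parameters gives coordinates there in which $f\circ\psi=\|z\|^2+\phi(y)$, with $\phi\ge0$ and $\nabla^2\phi(0)=0$. Nonnegativity forces the cubic terms of $\phi$ to vanish, so $\phi(y)\lesssim\|y\|^4$. Restricting to $z=0$ gives $\phi^\theta\lesssim\|\nabla\phi\|$. If $\phi(y_0)>0$, follow the unit-speed gradient ascent of $\phi$ from $y_0$ for time $\|y_0\|$. Along it, $\phi^{1-\theta}$ increases at a rate bounded below, so $\|y_0\|\lesssim\|y_0\|^{4(1-\theta)}$. This is impossible for small $y_0$. Hence $\phi=0$ near the origin.

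Write $Z_\tau=\psi(y,z)$, so that $\|z\|\lesssim\tau^2$. Then $\psi(y,0)=\bar X+ae_re_r^\top$ with $a=\tau+O(\tau^2)\ne0$. Every tangent vector to $\BR$ at that matrix has a zero entry in position $(r+1,r+1)$. By Taylor's formula, this entry of $\psi(y,z)$ is $O(\|z\|^2)=O(\tau^4)$. But it equals $\tau^3$, a contradiction.
\end{proof}

\section{Perspectives}

Three questions remain open.
\begin{itemize}
\item Suppose $m\ge n\ge r+k$ and only \PLf{} holds. We determined the worst order of growth of $g$. For the worst gradient exponent we only know that it lies between $\theta_k$ and $1-2^{-k-1}$, and these differ for $k\ge2$. An example worse than $\theta_k$ would need a solution set of dimension at least $n-r$.
\item For $m\ge n$ and $r\ge2$, exponent $1/2$ for $f$ yields an exponent for $g$, whereas $3/4$ does not. We have not treated the exponents in between.
\item The starting points in Corollary~\ref{cor:rate} depend on the number of iterations. It would be useful to know the rate from random starting points.
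\end{itemize}

\appendix
\section{The hard problem under the regularized factorization}\label{app}

We consider the balancing regularizer of \citet{Tu}, with a fixed weight $\lambda>0$.

\begin{proposition}
Let $f$ be the cost~\eqref{eq:hard}, for any $k\ge1$, and let
\[
h(L,R)=f(LR^\top)+\frac\lambda4\|L^\top L-R^\top R\|^2
\]
on $\R^{m\times r}\times\R^{n\times r}$. Then $h^{3/4}\lesssim\|\nabla h\|$ whenever $LR^\top$ is near $\bar X$.
\end{proposition}
\begin{proof}
Write $X=LR^\top$, $G=\nabla f(X)$, $\delta=\sqrt{f(X)}$ and $B=L^\top L-R^\top R$. The two terms of $h$ have gradients $(GR,G^\top L)$ and $\lambda(LB,-RB)$. As is well known, these are orthogonal because $B$ is symmetric. Testing on a dominant eigenvector of $B$ gives $\|LB\|^2+\|RB\|^2\ge\|B\|_2^3$. This settles the case $\|B\|_2\ge\delta$. It remains to show that $\|(GR,G^\top L)\|\gtrsim\delta^{3/2}$ when $\|B\|_2<\delta$.

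Fix a large constant $K$ and use the scales~\eqref{eq:tau}. Let $j\in\{s,\dots,r\}$ be the largest index with $\tau_j/\delta\ge K(\tau_{j+1}/\delta)^2$. It exists for small $\delta$, since $\tau_{r+1}/\delta=1$ and $\tau_s/\delta=1/\delta$. By maximality, $\tau_{j+1}\lesssim\delta$ with a constant that depends on $K$.

Apply~\eqref{eq:QG} to $X_{[j]}$ and use~\eqref{eq:trunc}. We get $X'\in\Sol$ of rank at most $j$ such that $\Delta=X-X'$ satisfies $\|\Delta\|\le C\tau_{j+1}$, with $C$ independent of $K$. For large $K$ we have $\sigma_j(X')\ge\tau_j/2$, so the pseudo-inverse satisfies $\|X'^\dagger\|_2\le2/\tau_j$. Set $Q=X'^\dagger\Delta$ and $\Pi=I-X'X'^\dagger$. For large $K$, it follows that $\|Q\|\le1$ and $\|\Delta Q\|\le\delta/\sqrt2$.

The direction $(\dot L,\dot R)=(\Pi L,Q^\top R)$ satisfies $\dot LR^\top+L\dot R^\top=\Pi X+XQ=\Delta+\Delta Q$. Since $\ip G\Delta=2\delta^2$ and $\|G\|=\sqrt2\,\delta$, we obtain
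\[
\ip{GR}{\dot L}+\ip{G^\top L}{\dot R}\ge\delta^2.
\]
It now suffices to show $\|(\dot L,\dot R)\|^2\lesssim\delta$. From $(LL^\top)^2=XX^\top+LBL^\top$, every $u$ with $\|u\|\le1$ satisfies $\|L^\top u\|^4\le\|X^\top u\|^2+\delta\|L^\top u\|^2$. Hence $\|L^\top u\|^2\le\|X^\top u\|+\delta$. Likewise, $\|R^\top v\|^2\le\|Xv\|+\delta$ for $\|v\|\le1$. Apply these bounds to the columns of $\Pi$ and $Q$. The claim follows because $\Pi X=\Pi\Delta$ and $XQ=(I-\Pi)\Delta+\Delta Q$ both have norm $O(\delta)$.
\end{proof}

\end{document}
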